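\documentclass[times,onecolumn,final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\declaretheorem{theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Dcov}{\texttt{Dcov}}
\newcommand{\Disco}{\texttt{Disco}}
\newcommand{\Energy}{\texttt{Energy}}
\newcommand{\Hsic}{\texttt{Hsic}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\begin{frontmatter}
\title{The Limits of Label Encoding for K-Sample Tests via Distance Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A K-sample problem becomes an independence problem once each observation is paired with a vector that encodes its group. With one-hot vectors and equal group sizes, distance covariance then reproduces the \Disco~statistic. We determine what the best encoding can achieve when the sizes are unequal. For every design we find, up to constants, the smallest local detection threshold over all encodings in all dimensions, and we give an explicit encoding that attains it. In the worst designs, every encoding needs of order $\sqrt K$ times as many observations as \Disco. One number attached to a radial distance or kernel decides whether it suffers this loss. Exact agreement with \Disco~is possible if and only if the group sizes satisfy $(\sum_k n_k)^2\ge (K-2)\sum_k n_k^2$. Finally, we construct a sequence of problems in which \Disco~has power tending to one, while distance covariance has trivial worst-case power under every encoding.
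\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider $K\ge2$ independent samples in $\mathbb{R}^p$, where the $k$th sample consists of $n_k$ independent draws from $F_{U_k}$, and let $n=\sum_k n_k$. The hypotheses of interest are
\begin{align*}
H_0&: F_{U_1}=\cdots=F_{U_K},\\
H_A&: \text{at least two of these distributions differ.}
\end{align*}
A standard nonparametric test is distance components (\Disco) \cite{RS}, which adds up the two-sample energy statistics with the weights of the analysis of variance.

Another route goes through independence testing. Panda et al.\ \cite{Panda} pair each observation with the one-hot vector of its group and apply a dependence measure, such as distance covariance (\Dcov) \cite{SRB} or the Hilbert-Schmidt independence criterion (\Hsic). They show that a measure characterizing independence then characterizes $H_0$, and that \Dcov~is proportional to \Disco~when $K=2$ or the group sizes are equal. Related identities appear in \cite{Dang,EG}.

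With unequal sizes, one-hot \Dcov~weights each group by the square of its proportion \cite{Dang}, and simulations show a loss of power \cite{SD}. However, any $K$ distinct vectors could replace the one-hot vectors, and they could be chosen using the group sizes. Zhang \cite{Zhang} recently studied distance correlation between categorical variables under general fixed encodings. That work derives limit distributions and compares three encodings by simulation, without an optimality theory. Minimax results are known for other K-sample statistics, such as the maximum-type statistic of \cite{Kim}. We know of no earlier result on how much of the loss a better encoding can recover.

Here we answer this question for every design. The best detection threshold over all encodings has the order of an explicit function $\Phi$ of the group proportions. This function ranges from $\sqrt K$ to $K$, whereas the threshold of \Disco~always has order $\sqrt K$. The largest gap already occurs when half of the data form a control group and the rest are split evenly. We also find all designs for which the equivalence in \cite[Theorem 4]{Panda} can be restored exactly, and we show that the gap can separate trivial power from full power. The proofs are in the appendix.

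\section{Method and Theory}

We begin with the statistics under a general encoding. We then state the lower bound in terms of the population proportions, describe the encoding that matches it, and finish with two finite-sample results. Every test is the permutation test of a fixed level $\alpha\in(0,1)$: it rejects when at most a fraction $\alpha$ of all permutations give a statistic at least as large as the observed one. We write $|\cdot|$ for the Euclidean norm, $e_k$ for the standard basis vectors, and $\asymp$ for equality up to constant factors.

\subsection{Review of Encodings and Dependence Measures}

An \emph{encoding} is a list $v=(v_1,\ldots,v_K)$ of points in a Euclidean space of any dimension. It may depend on the design but not on the data. Let $\mathbf U$ be the pooled data $u_1,\ldots,u_n$, and let row $i$ of $\mathbf V$ be $v_k$ when $u_i$ is in group $k$. Labels are compared through
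\begin{equation}\label{eq:psi}
D_{st}=\psi(|v_s-v_t|^2),\qquad \psi(x)=b_0x+\int_{(0,\infty)}(1-e^{-ux})\,\mu(du),
\end{equation}
where $b_0\ge0$, $\mu$ is a nonnegative measure, and $\psi$ is finite and not identically zero. By \cite{Sch38}, these are all the continuous radial semimetrics that have negative type in every dimension. The usual \emph{Euclidean} \Dcov~is the case $\psi(x)=\sqrt x$. Through the correspondence between distances and kernels \cite{Sej}, the choices $1-e^{-\sqrt x}$ and $1-e^{-x}$ give \Hsic~with a Laplace or Gaussian kernel on the labels.

With $\mathbf H$ the centering matrix, $\mathbf D^{\mathbf U}$ the Euclidean distance matrix of the data, and $\mathbf D^{\mathbf V}$ the $n\times n$ matrix built from \eqref{eq:psi}, the two statistics are
\[
\Dcov_n(\mathbf U,\mathbf V)=\frac1{n^2}\operatorname{tr}(\mathbf H\mathbf D^{\mathbf U}\mathbf H\mathbf D^{\mathbf V}),\qquad
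\Disco=\sum_{s<t}\frac{n_sn_t}{2n}\,\Energy_{n_s,n_t}(\mathbf U_s,\mathbf U_t).
\]
There is a map $\varphi$ into a separable Hilbert space with $|u-u'|=\frac12\|\varphi(u)-\varphi(u')\|^2$, and $F\mapsto\int\varphi\,dF$ is injective on distributions with finite mean \cite{Lyons}. The energy statistic of two groups is the squared distance between their averages of $\varphi$. Let $\bar\varphi$ be the pooled average, and let $c_k$ be the sum of $\varphi(u_i)-\bar\varphi$ over group $k$. Then $\sum_kc_k=0$ and
\begin{equation}\label{eq:forms}
n^2\Dcov_n(\mathbf U,\mathbf V)=-\sum_{s,t}D_{st}\langle c_s,c_t\rangle,\qquad
2\,\Disco=\sum_k\frac{\|c_k\|^2}{n_k}.
\end{equation}

\subsection{Population Lower Bound}

Fix $K$ and $v$, and let $n\to\infty$ with $n_k/n\to\pi_k>0$. Fix a distribution $F_0$ with finite mean, and a bounded function $h$ with mean $0$ and variance $1$ under $F_0$. We consider the local alternatives
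\begin{equation}\label{eq:local}
dF_{U_k}=\bigl(1+\theta_kh/\sqrt n\bigr)\,dF_0,\qquad \sum_k\pi_k\theta_k=0 .
\end{equation}
Their strength is measured by the Fisher information $\Delta(\theta)=\sum_k\pi_k\theta_k^2$, which does not refer to any particular statistic. Fix a target power $\beta\in(\alpha,1)$. The \emph{detection threshold} $\Delta^*$ of a test is the infimum of those $x$ for which the limiting power is at least $\beta$ whenever $\Delta(\theta)\ge x$. For given distributions $\Delta$ is proportional to $n$, so a ratio of thresholds is a ratio of required sample sizes.

Let $Q(c,c')=-\sum_{s,t}D_{st}c_sc'_t$ and $Q(c)=Q(c,c)$. This form is nonnegative on real vectors with sum zero. Define
\[
\lambda=\min_{c\ne0,\ \sum_kc_k=0}\frac{Q(c)}{\sum_kc_k^2/\pi_k},\qquad
A_{st}=Q(e_s-\pi,e_t-\pi),\qquad
\Lambda^2=\sum_{s,t}\pi_s\pi_tA_{st}^2 .
\]
Thus $\lambda$ is the sensitivity to the least visible contrast between groups, and $\Lambda^2$ is the population \Dcov~of the label with itself. Put $\rho(v)=\Lambda/\lambda$, with $\rho(v)=\infty$ if $\lambda=0$. A standard limit argument reduces the testing problem to this ratio.

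\begin{restatable}{theorem}{thmOne}\label{thm1}
There are positive constants $C_1,C_2$, depending only on $\alpha,\beta,F_0,h$, such that for all $K,\pi,\psi$ and $v$ the threshold $\Delta^*(v)$ of the \Dcov~test satisfies
\[
C_1\rho(v)\le\Delta^*(v)\le C_2\rho(v).
\]
The threshold of \Disco~satisfies the same bounds with $\sqrt{K-1}$ in place of $\rho(v)$.
\end{restatable}

Our main result minimizes $\rho$ over all point configurations. For $T>0$ let
\[
\Phi_T(\pi)^2=\sum_{k:\,\pi_k\ge T}\Bigl(\frac{\pi_k}{T}\Bigr)^2+\sum_{s,t:\,\pi_s,\pi_t<T}\frac{\min(\pi_s,\pi_t)}{\max(\pi_s,\pi_t)},
\qquad \Phi(\pi)=\min_{T>0}\Phi_T(\pi).
\]
The second sum is over ordered pairs and includes $s=t$. The minimum is attained at some $T\in\{\pi_1,\ldots,\pi_K,1\}$. Each group contributes at least $1$ to $\Phi_T^2$, so the choices $T=1$ and $T=\pi_{\min}$ give
\begin{equation}\label{eq:range}
\sqrt K\le\Phi(\pi)\le\min\bigl(K,\ |\pi|/\pi_{\min}\bigr).
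\end{equation}
The function $\psi$ enters only through the number
\[
\gamma=2-\sup_{x>0}\frac{\psi(2x)}{\psi(x)}\in[0,1].
\]
It equals $2-\sqrt2$ for the Euclidean distance and the Laplace kernel, $2-2^{a/2}$ for the distance raised to a power $a\in(0,2]$, and $0$ for the Gaussian kernel.

\begin{restatable}{theorem}{thmTwo}\label{thm2}
The following hold for every $K$ and $\pi$, with infima over all encodings in all dimensions.
\begin{enumerate}
\item[(a)] If $\gamma>0$, then
\[
\frac{\gamma^2}{34}\,\Phi(\pi)\le\inf_v\rho(v)\le3\,\Phi(\pi).
\]
\item[(b)] If $\gamma=0$, then $\inf_v\rho(v)=\sqrt{K-1}$.
\item[(c)] If $\psi(x)=1-e^{-x}$ and $\sum_{s,t}\pi_s\pi_t1\{|v_s-v_t|\ge1\}\ge\frac12$, then $\rho(v)\ge c_0|\pi|/\pi_{\min}\ge c_0\Phi(\pi)$ for an absolute constant $c_0>0$.
\end{enumerate}
\end{restatable}

Hence a radial distance or kernel has one of only two behaviors. The Gaussian kernel avoids the loss if its bandwidth is free. The condition in (c) holds when the bandwidth is set to the median distance between labels. Under that common rule no encoding improves the order of the one-hot encoding, for which $\rho\le|\pi|/\pi_{\min}$.

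\begin{corollary}\label{cor1}
For Euclidean \Dcov, and for any fixed $\psi$ with $\gamma>0$,
\[
\frac{\inf_v\Delta^*(v)}{\Delta^*(\Disco)}\asymp\frac{\Phi(\pi)}{\sqrt K}
\]
uniformly in $K$ and $\pi$. The supremum of this ratio over $\pi$ has order $\sqrt K$.
\end{corollary}

This compares guarantees over all directions $\theta$. It does not say that \Disco~is more powerful in each direction.

\subsection{Sample Method}

For Euclidean \Dcov, the upper bound in Theorem~\ref{thm2}(a) is attained by the following procedure.
\begin{itemize}
\item \textbf{Input}: The $K$ samples, with proportions $\pi_k=n_k/n$.
\item \textbf{Truncation Level}: Choose $T\in\{\pi_1,\ldots,\pi_K,1\}$ to minimize $\Phi_T(\pi)$.
\item \textbf{Encoding}: Give group $k$ the code $v_k=e_k/\min(\pi_k,T)$.
\item \textbf{Output}: The permutation p-value of $\Dcov_n(\mathbf U,\mathbf V)$.
\end{itemize}
The choice $T=\pi_{\min}$ is the one-hot encoding up to scale. Larger values of $T$ move the small groups away from the rest.

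\subsection{Sample Properties}

The next result gives the full range of designs to which the equivalence of \cite{Panda} can be extended.

\begin{restatable}{theorem}{thmThree}\label{thm3}
Fix $n_1,\ldots,n_K$. There exist an encoding and a constant $\kappa>0$ such that Euclidean $\Dcov_n(\mathbf U,\mathbf V)$ equals $\kappa\,\Disco$ for all data if and only if
\begin{equation}\label{eq:soddy}
n^2\ge(K-2)\sum_{k=1}^Kn_k^2 .
\end{equation}
The encoding is then unique up to similarity: its points are the centers of $K$ mutually externally tangent spheres of radii $1/n_k$.
\end{restatable}

Equality in \eqref{eq:soddy} is the classical relation of Descartes, Soddy and Gosset among the curvatures of $K$ mutually tangent spheres in $\mathbb R^{K-2}$; see \cite{LMW}. What is new is its role in testing. The condition always holds for $K\le3$. For $K\ge3$ it says that the coefficient of variation of the group sizes is at most $\sqrt{2/(K-2)}$.

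Theorem~\ref{thm1} lets every group grow. The obstruction is also present when all groups but one have bounded size. Take a control group of size $N$ and $L=K-1$ small groups of size $m\ge2$. Let $\mathcal P_r$ be the set of alternatives in which exactly $r$ small groups follow a point mass, each at $+1$ or at $-1$, while all other groups are uniform on $\{-1,+1\}$.

\begin{restatable}{theorem}{thmFour}\label{thm4}
Fix $m\ge2$, and let $1\le r\le L/2$.
\begin{enumerate}
\item[(a)] For every encoding, there is an alternative in $\mathcal P_r$ at which the Euclidean \Dcov~test has power at most
\[
\alpha+C_m\bigl\{(r/L)^{1/18}+(L/N)^{1/2}\bigr\},
\]
where $C_m$ depends only on $m$.
\item[(b)] If $L/N\to0$ and $r/\sqrt L\to\infty$, the power of \Disco~tends to $1$ uniformly over $\mathcal P_r$.
\end{enumerate}
\end{restatable}

Thus, when $\sqrt K\ll r\ll K\ll N$, \Disco~is consistent and no encoding gives \Dcov~a limiting worst-case power above $\alpha$. Consistency fails even if $r$ is a sufficiently small fixed fraction of $K$. Distance correlation has the same permutation p-value as \Dcov, so all the bounds apply to it as well.

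Our lower bounds assume, as in \cite{Panda,Zhang}, that the code is a function of the group. This assumption cannot be dropped. Let $D^\star_{st}=(1/n_s+1/n_t)1\{s\ne t\}$, and let $k(i)$ be the group of observation $i$. For small $\varepsilon>0$, the numbers $1\{i\ne j\}+\varepsilon D^\star_{k(i)k(j)}$ are the distances of a slightly deformed regular simplex in $\mathbb R^{n-1}$. This is the additive constant device of multidimensional scaling \cite{Cai}. If each observation receives its own vertex, then $n^2\Dcov_n=\sum_i\|\varphi(u_i)-\bar\varphi\|^2+4\varepsilon\,\Disco$, and the first term is unchanged by permutations. The \Disco~test is recovered, but only with $n$ affinely independent codes in place of $K$ labels.

\section{Examples}\label{sec:ex}

We evaluate $\Phi$ for three families of designs. By Corollary~\ref{cor1}, $\Phi/\sqrt K$ is the order of the extra sample size that the best encoding needs under the Euclidean distance.

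\begin{enumerate}
\item \textbf{One Small Group}: Let $K\ge3$, with $K-1$ equal groups and one smaller group. Taking $T$ to be the common proportion gives $\Phi=\sqrt K$. For the one-hot encoding, $\rho\to\infty$ as the small group shrinks, since $\lambda\le2\sqrt2\,\pi_{\min}$ while $\Lambda$ stays bounded away from zero. Here a better encoding removes an unbounded loss.

\item \textbf{One Large Group}: Let a control group be $\omega\ge1$ times as large as each of the other $K-1$ groups. If $T\le\pi_{\min}$, then $\Phi_T^2\ge\omega^2+K-1$. Otherwise $\Phi_T\ge K-1$. Together with \eqref{eq:range}, this gives
\[
\Phi\asymp\min(\sqrt K+\omega,\ K).
\]
The loss starts at $\omega\asymp\sqrt K$. It reaches its largest order at $\omega=K-1$, where the control holds half of the data.

\item \textbf{Power Laws}: Let $\pi_k\propto k^{-a}$ for a fixed $a\ge0$, and let $j=\lceil K/2\rceil$. If $T>\pi_j$, the groups $k\ge j$ give $\Phi_T^2\ge2^{-a}K^2/4$. Otherwise the groups $k\le j$ give $\Phi_T^2\ge2^{-2a-1}|\pi|^2/\pi_{\min}^2$. So the upper bound in \eqref{eq:range} has the right order, and
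\[
\frac{\Phi}{\sqrt K}\asymp
\begin{cases}
1 & \text{if } a<1/2,\\
\sqrt{\log K} & \text{if } a=1/2,\\
K^{a-1/2} & \text{if } 1/2<a<1,\\
\sqrt K & \text{if } a\ge1 .
\end{cases}
\]
In particular, Zipf's law is a worst-case design.
\end{enumerate}

\clearpage
\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Theorem Proofs}

Let $M_{st}=\sqrt{\pi_s\pi_t}\,A_{st}$ and $\sqrt\pi=(\sqrt{\pi_k})_k$. Then $M\sqrt\pi=0$. For $y\perp\sqrt\pi$ and $c_k=\sqrt{\pi_k}\,y_k$, we have $y^{T}My=Q(c)$ and $|y|^2=\sum_kc_k^2/\pi_k$. So if $\lambda_1\ge\cdots\ge\lambda_{K-1}\ge0$ are the eigenvalues of $M$ on $\sqrt\pi^{\,\perp}$, then
\[
\lambda=\lambda_{K-1},\qquad \Lambda^2=\sum_j\lambda_j^2,\qquad \rho(v)\ge\sqrt{K-1}.
\]

\thmOne*
\begin{proof}
Constants in this proof depend only on $\alpha,\beta,F_0,h$. If $D=0$, the test never rejects and both sides are infinite, so assume $D\ne0$. Let $\Sigma$ be the covariance operator of $\varphi$ under $F_0$, and let $\zeta=\int h\varphi\,dF_0$. Injectivity of the mean map gives $\zeta\ne0$, and hence $\Sigma\ne0$.

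\emph{The limit of the statistic.} Let $\xi_k$ be $n_k^{-1/2}$ times the sum of $\varphi(u_i)-\int\varphi\,dF_0$ over group $k$. By \eqref{eq:forms}, $n\Dcov_n=\sum_{s,t}M^{(n)}_{st}\langle\xi_s,\xi_t\rangle$, where $M^{(n)}\to M$ is the matrix $M$ for the proportions $n_k/n$. The alternatives \eqref{eq:local} are contiguous to the null. By the central limit theorem in Hilbert space and Le Cam's third lemma, the $\xi_k$ converge to independent Gaussian vectors with covariance $\Sigma$ and means $\sqrt{\pi_k}\,\theta_k\zeta$. Diagonalizing $M$ shows that $n\Dcov_n$ converges in distribution to
\[
X(\eta)=\sum_{j=1}^{K-1}\lambda_j\|Z_j+\eta_j\zeta\|^2 .
\]
Here the $Z_j$ are independent $N(0,\Sigma)$, and $\eta$ lists the coordinates of $(\sqrt{\pi_k}\,\theta_k)_k$ in the eigenbasis. Every $\eta\in\mathbb R^{K-1}$ occurs, and $|\eta|^2=\Delta(\theta)$.

\emph{The critical value.} Under the null, apply two independent uniform permutations. The fraction of observations sent to group $s$ by the first and to group $t$ by the second tends to $\pi_s\pi_t$ in probability. Condition on the permutations and apply the central limit theorem in each of these $K^2$ cells. The two permuted copies of $\xi$ are jointly Gaussian in the limit, with cross-covariances $\sqrt{\pi_s\pi_t}\,\Sigma$. Since $M\sqrt\pi=0$, the two permuted statistics converge to independent copies of $X(0)$.

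The distribution function of $X(0)$ is continuous and strictly increasing on $(0,\infty)$. Under these conditions, Hoeffding's theorem \cite[Theorem 15.2.3]{LR} says that the permutation critical value converges in probability to the $(1-\alpha)$-quantile $q$ of $X(0)$. By contiguity this also holds under \eqref{eq:local}. The limiting power is therefore $\PP(X(\eta)>q)$.

\emph{Upper bound.} Put $w=\sum_j\lambda_j\eta_j^2\ge\lambda\Delta(\theta)$. We have $\operatorname{Var}X(0)=2\operatorname{tr}(\Sigma^2)\Lambda^2$ and
\begin{equation}\label{eq:shift}
X(\eta)-X(0)=\|\zeta\|^2w+2\sum_j\lambda_j\eta_j\langle Z_j,\zeta\rangle ,
\end{equation}
where the last term has mean zero and variance at most $C\Lambda w$. Chebyshev's inequality gives $q\le\E X(0)+C\Lambda$. A second application gives power at least $\beta$ whenever $w\ge C_2\Lambda$, for $C_2$ large enough. Hence $\Delta^*\le C_2\rho$.

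\emph{Lower bound.} Take $\eta$ supported on its last coordinate. If $\lambda=0$, the power is $\alpha$ for all such $\eta$, so $\Delta^*=\infty$. Otherwise let $|\eta|^2=\varepsilon\rho$ with $\varepsilon\le1$. Then $w=\varepsilon\Lambda$, and \eqref{eq:shift} gives $\E|X(\eta)-X(0)|\le C\sqrt\varepsilon\,\Lambda$.

The inequality of Carbery and Wright \cite{CW} states that a nonzero polynomial $f$ of degree at most two in any number of standard Gaussian variables satisfies $\PP(|f|\le x\|f\|_2)\le C\sqrt x$, with an absolute constant. It extends to $L^2$ limits of such polynomials, so $\PP(|X(0)-q|\le x\Lambda)\le C\sqrt x$. With $x=\varepsilon^{1/3}$,
\[
\PP(X(\eta)>q)\le\alpha+C\sqrt x+C\sqrt\varepsilon/x\le\alpha+C'\varepsilon^{1/6}.
\]
This is below $\beta$ for a small enough $\varepsilon=C_1$.

For $2\,\Disco$, the same proof applies with $M$ replaced by the projection onto $\sqrt\pi^{\,\perp}$, so that every $\lambda_j$ equals $1$.
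\end{proof}

The geometry of the encoding enters Theorem~\ref{thm2} through the following lemma. Define
\[
g(x,y)=\psi(x)+\psi(y)-\psi(x+y)=\int(1-e^{-ux})(1-e^{-uy})\,\mu(du).
\]
This function is nondecreasing in each argument, and $g(x,x)=2\psi(x)-\psi(2x)\ge\gamma\psi(x)$. Therefore
\begin{equation}\label{eq:g}
\gamma\min(\psi(x),\psi(y))\le g(x,y)\le\min(\psi(x),\psi(y)).
\end{equation}

\begin{lemma}\label{lem}
Let $W$ be a positive semidefinite $K\times K$ matrix with nonnegative entries. For every encoding and every $k$,
\[
\sum_{s,t}W_{st}(D_{sk}+D_{tk}-D_{st})\ge\sum_{s,t}W_{st}\,g(|v_s-v_k|^2,|v_t-v_k|^2)\ge\gamma\sum_{s,t}W_{st}\min(D_{sk},D_{tk}).
\]
\end{lemma}
\begin{proof}
Translate so that $v_k=0$, and put $x_s=|v_s|^2$. Then
\begin{align*}
D_{sk}+D_{tk}-D_{st}-g(x_s,x_t)&=\psi(x_s+x_t)-\psi(x_s+x_t-2\langle v_s,v_t\rangle)\\
&=2b_0\langle v_s,v_t\rangle+\int e^{-ux_s}e^{-ux_t}\bigl(e^{2u\langle v_s,v_t\rangle}-1\bigr)\,\mu(du).
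\end{align*}
Expanding the last exponential and using the Schur product theorem shows that this matrix is positive semidefinite. Its inner product with $W$ is thus nonnegative, which is the first inequality. The second follows from \eqref{eq:g}.
\end{proof}

\thmTwo*
\begin{proof}
\emph{Lower bound in (a).} Fix an encoding with $\lambda>0$, and write $\rho=\rho(v)$. The vector $c=e_s-e_t$ gives $2D_{st}\ge\lambda(1/\pi_s+1/\pi_t)$, so
\begin{equation}\label{eq:pack}
D_{st}\ge\frac{\lambda}{2\pi_s}\qquad\text{for all }t\ne s.
\end{equation}
Define
\[
\sigma=\min_k\sum_{s,t}\pi_s\pi_t\min(D_{sk},D_{tk})>0,\qquad T=\frac{\gamma\lambda}{32\sigma},
\]
and let $o$ be an index attaining the minimum. We bound the two sums in $\Phi_T^2$ in turn.

\emph{Step 1: large groups.} Lemma~\ref{lem} with $W=\pi\pi^{T}$ gives, for every $k$,
\[
A_{kk}=\sum_{s,t}\pi_s\pi_t(D_{sk}+D_{tk}-D_{st})\ge\gamma\sigma .
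\]
Keeping only the diagonal terms of $\Lambda^2$ yields $\Lambda\ge\gamma\sigma|\pi|$. Hence
\begin{equation}\label{eq:large}
|\pi|/T\le32\rho/\gamma^2 .
\end{equation}

\emph{Step 2: recentering at a core.} Let $\mathcal C=\{k:D_{ko}\le4\sigma\}$. The definition of $\sigma$ gives $4\sigma(1-\pi(\mathcal C))^2\le\sigma$, so $\pi(\mathcal C)\ge1/2$. Let $\nu$ be $\pi$ conditioned on $\mathcal C$. Since $Q(e_o-\nu)\ge0$, we have $\sum_{k,l}\nu_k\nu_lD_{kl}\le2\sum_k\nu_kD_{ko}\le8\sigma$. Thus
\begin{equation}\label{eq:B}
B_{st}:=Q(e_s-\nu,e_t-\nu)\ge\sum_{k\in\mathcal C}\nu_k(D_{sk}+D_{tk}-D_{st})-8\sigma .
\end{equation}
Let $f\in L^2(\pi)$ have mean zero, and write $\nu(f)=\sum_k\nu_kf_k$. The density of $\nu$ with respect to $\pi$ has variance $1/\pi(\mathcal C)-1\le1$. So $\nu(f)^2\le\|f\|^2$, and
\[
\|f-\nu(f)\|^2=\|f\|^2+\nu(f)^2\le2\|f\|^2 .
\]
The matrix $B$ is obtained from $A$ by applying $f\mapsto f-\nu(f)$ in each index. The matrix $A$ has $\pi$-mean zero in each index, and the operation in one index preserves this property in the other. Therefore
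\begin{equation}\label{eq:Bnorm}
\sum_{s,t}\pi_s\pi_tB_{st}^2\le4\Lambda^2 .
\end{equation}

\emph{Step 3: small groups.} Let
\[
\mathcal S=\{s\ne o:\pi_s<T\},\qquad R=\sum_{s,t\in\mathcal S}\frac{\min(\pi_s,\pi_t)}{\max(\pi_s,\pi_t)} .
\]
For $s\in\mathcal S$, \eqref{eq:pack} gives $D_{so}>\lambda/(2T)=16\sigma/\gamma>4\sigma$. So $\mathcal S$ and $\mathcal C$ are disjoint. For $s,t\in\mathcal S$ and $k\in\mathcal C$ it follows that
\[
\min(D_{sk},D_{tk})\ge\frac{\lambda}{2\max(\pi_s,\pi_t)},\qquad
8\sigma=\frac{\gamma\lambda}{4T}\le\frac{\gamma\lambda}{4\max(\pi_s,\pi_t)} .
\]
Take $W_{st}=\min(\pi_s,\pi_t)$ on $\mathcal S\times\mathcal S$ and zero elsewhere. This is a covariance matrix of Brownian motion, so Lemma~\ref{lem} applies for each $k\in\mathcal C$. With \eqref{eq:B} we obtain
\[
\sum_{s,t}W_{st}B_{st}\ge\frac{\gamma\lambda}{4}\sum_{s,t\in\mathcal S}\frac{W_{st}}{\max(\pi_s,\pi_t)}=\frac{\gamma\lambda}{4}R .
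\]
On the other hand, $\sum_{s,t}W_{st}^2/(\pi_s\pi_t)=R$. By Cauchy--Schwarz and \eqref{eq:Bnorm}, the left side above is at most $2\Lambda\sqrt R$. Hence $\sqrt R\le8\rho/\gamma$.

It remains to restore the index $o$ if $\pi_o<T$. The ratios $\min(\pi_s,\pi_t)/\max(\pi_s,\pi_t)=e^{-|\log\pi_s-\log\pi_t|}$ form the Gram matrix of some unit vectors, and $\sqrt R$ is the norm of their sum over $\mathcal S$. Adding one index raises this norm by at most $1\le\rho/\gamma$. Combining this with \eqref{eq:large},
\[
\Phi(\pi)^2\le\Phi_T(\pi)^2\le(32\rho/\gamma^2)^2+(9\rho/\gamma)^2\le(34\rho/\gamma^2)^2 .
\]

\emph{Upper bound in (a).} Fix any $T>0$. The function $\psi$ is continuous and strictly increasing, with $\psi(0)=0$. For small $\varepsilon>0$ we can therefore choose $x_0,x_1,\ldots,x_K$ with
\[
\psi(x_0)=\varepsilon/T,\qquad \psi(x_k)=\varepsilon/\min(\pi_k,T).
\]
Set $v_k=\sqrt{x_k}\,e_k$. For the Euclidean distance, this is the encoding of the sample method up to scale. Now $D_{st}=\psi(x_s+x_t)$ for $s\ne t$. For $c$ with sum zero,
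\[
Q(c)=\sum_k\psi(2x_k)c_k^2+\sum_{s,t}g(x_s,x_t)c_sc_t=\sum_k\psi(2x_k)c_k^2+\sum_{s,t}J_{st}c_sc_t ,
\]
where
\[
J_{st}=\int(e^{-ux_0}-e^{-ux_s})(e^{-ux_0}-e^{-ux_t})\,\mu(du).
\]
The matrix $J$ is positive semidefinite and $\psi(2x_k)\ge\varepsilon/\pi_k$, so $\lambda\ge\varepsilon$.

Concavity of $\psi$ gives $\pi_k\psi(2x_k)\le2\varepsilon\max(1,\pi_k/T)$. The entry $J_{st}$ vanishes unless $\pi_s,\pi_t<T$. In that case $0\le J_{st}\le g(x_s,x_t)\le\varepsilon/\max(\pi_s,\pi_t)$ by \eqref{eq:g}. The matrix $M$ is the compression to $\sqrt\pi^{\,\perp}$ of $\operatorname{diag}(\pi_k\psi(2x_k))+(\sqrt{\pi_s\pi_t}\,J_{st})$. These two summands have Frobenius norms at most $2\varepsilon\Phi_T$ and $\varepsilon\Phi_T$. Hence $\Lambda\le3\varepsilon\Phi_T$ and $\rho(v)\le3\Phi_T$.

\emph{Part (b).} Given $\delta>0$, choose $x_*>0$ with $g(x_*,x_*)\le\delta\psi(x_*)$. Put $\varepsilon=\pi_{\min}\psi(x_*)$, choose $x_k\le x_*$ with $\psi(x_k)=\varepsilon/\pi_k$, and set $v_k=\sqrt{x_k}\,e_k$. For $s\ne t$,
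\[
0\le\frac1{\pi_s}+\frac1{\pi_t}-\frac{D_{st}}{\varepsilon}=\frac{g(x_s,x_t)}{\varepsilon}\le\frac{\delta}{\pi_{\min}} .
\]
As $\delta\to0$, the form $Q(c)/\varepsilon$ tends to $2\sum_kc_k^2/\pi_k$ on vectors with sum zero. So every $\lambda_j/\varepsilon$ tends to $2$, and $\rho(v)\to\sqrt{K-1}$.

\emph{Part (c).} Fix $k$. Any two codes at distance less than $1/2$ from $v_k$ are at distance less than $1$ from each other, so such codes have total mass at most $2^{-1/2}<3/4$. The first inequality of Lemma~\ref{lem} with $W=\pi\pi^T$ gives $A_{kk}\ge(1-e^{-1/4})^2/16$. Hence $\Lambda\ge(1-e^{-1/4})^2|\pi|/16$. Since $D_{st}\le1$, \eqref{eq:pack} gives $\lambda\le2\pi_{\min}$. The claim follows from these two bounds and \eqref{eq:range}.

Corollary~\ref{cor1} follows from Theorem~\ref{thm1} and part (a). Its last statement uses \eqref{eq:range} and the second example of Section~\ref{sec:ex}.
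\end{proof}

\thmThree*
\begin{proof}
Put $a_k=1/n_k$. If $|v_s-v_t|=a_s+a_t$ for all $s\ne t$, then \eqref{eq:forms} and $\sum_kc_k=0$ give $n^2\Dcov_n=2\sum_ka_k\|c_k\|^2=4\,\Disco$.

Conversely, suppose the statistics are proportional for all data. Fix two distinct points of $\mathbb R^p$. For $f\in\{0,1\}^K$, place all of group $k$ at the first or the second point according to $f_k$. Then \eqref{eq:forms} gives
\[
Q(c)=\kappa'\sum_ka_kc_k^2\qquad\text{for }c_k=n_k\Bigl(f_k-\sum_l\frac{n_l}{n}f_l\Bigr),
\]
where $\kappa'=\kappa n^2/2$. Both sides are quadratic forms in $f$. They agree on $\{0,1\}^K$, so they agree on $\mathbb R^K$, and the identity holds for every $c$ with sum zero. Taking $c=e_s-e_t$ gives $2|v_s-v_t|=\kappa'(a_s+a_t)$. This determines the encoding up to similarity.

It remains to decide when such points exist. By \cite{Sch35}, a symmetric nonnegative matrix $(d_{st})$ with zero diagonal consists of Euclidean distances if and only if $\sum_{s,t}c_sc_td_{st}^2\le0$ whenever $\sum_kc_k=0$. Here $d_{st}^2=(a_s+a_t)^2-4a_s^21\{s=t\}$. With $y_k=a_kc_k$,
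\[
\sum_{s,t}c_sc_td_{st}^2=2\Bigl(\sum_ky_k\Bigr)^2-4|y|^2 ,
\]
and $y$ ranges over the orthogonal complement of $(n_1,\ldots,n_K)$. The maximum of $(\sum_ky_k)^2/|y|^2$ on this subspace is the squared length of the projection of the all-ones vector, namely $K-n^2/\sum_kn_k^2$. The points exist exactly when this is at most $2$, which is \eqref{eq:soddy}.
\end{proof}

\thmFour*
\begin{proof}
For data in $\{-1,+1\}$ we may take $\varphi(u)=u$. Let $Y_1,\ldots,Y_L$ be the sums of the small groups, $S_0$ the sum of the control, and $S=S_0+\sum_kY_k$. In \eqref{eq:forms}, the small groups have $c_k=Y_k-mS/n$.

\emph{Part (a).} Constants $C$ depend only on $m$. We may assume that $r/L$ and $L/N$ are small, since otherwise the bound is trivial. In particular, $L$ is large. Translate the code of the control to the origin. Order the small groups so that $\ell_k=|v_k|$ is nondecreasing, and put $a=\ell_r$. Define
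\[
G_{kl}=\ell_k+\ell_l-|v_k-v_l|\in[0,\,2\min(\ell_k,\ell_l)],\qquad
\mathcal T(Y,z)=\sum_{k,l=1}^LG_{kl}(Y_k-z)(Y_l-z).
\]
Then $n^2\Dcov_n=\mathcal T(Y,mS/n)$. The permutation distribution depends on the data only through $S$. So the test rejects exactly when $\mathcal T(Y,mS/n)>q(S)$, for some function $q$.

From now on let $Y$ come from the null in which all observations are uniform signs. Obtain $Y'$ from $Y$ by replacing $Y_1,\ldots,Y_r$ with independent uniform elements of $\{-m,m\}$. Then $Y'$ arises from a mixture of alternatives in $\mathcal P_r$, and it suffices to bound the rejection probability under $Y'$. We first prove that
\begin{equation}\label{eq:kol}
\PP(\mathcal T(Y',z)>q)\le\PP(\mathcal T(Y,z)>q)+C(r/L)^{1/18}\qquad\text{for all }q\in\mathbb R,\ |z|\le L^{-1/2}.
\end{equation}
If $a=0$ the two variables coincide, so assume $a>0$.

\emph{Step 1: the alternative has a small effect.} The difference $\mathcal T(Y',z)-\mathcal T(Y,z)$ involves only the entries $G_{kl}$ with $\min(k,l)\le r$. Let $G^\circ$ keep these entries and set the rest to zero. There are at most $2rL$ of them, each at most $2a$. The first $r$ row sums of $G^\circ$ are at most $2aL$, and the others are at most $2ar$.

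Expand $\sum_{k,l}G^\circ_{kl}(Y_k-z)(Y_l-z)$, and use that the $Y_k$ are independent, centered and bounded by $m$. The terms in $Y_k^2$ and in $z^2$ total at most $Car$. The terms in $Y_kY_l$ with $k\ne l$ have a sum of $L^2$ norm at most $Ca\sqrt{rL}$. The linear part has $L^2$ norm at most $C|z|a\sqrt{rL^2+Lr^2}\le Ca\sqrt{rL}$. The same bounds hold for $Y'$, so
\begin{equation}\label{eq:pert}
\E|\mathcal T(Y',z)-\mathcal T(Y,z)|\le Ca\sqrt{rL}.
\end{equation}

\emph{Step 2: many coefficients are large.} For $k,l\ge r$, let $\vartheta_{kl}$ be the angle between $v_k$ and $v_l$. Then
\[
G_{kl}=\frac{2\ell_k\ell_l(1+\cos\vartheta_{kl})}{\ell_k+\ell_l+|v_k-v_l|}\ge\frac a2(1+\cos\vartheta_{kl}).
\]
The cosines form a Gram matrix, so their sum is nonnegative. At least one third of them are therefore at least $-1/2$. Hence at least $L^2/12-L$ ordered pairs $k\ne l$ have $G_{kl}\ge a/4$.

Averaging over random partitions, we find a partition of $\{1,\ldots,L\}$ into $I$ and $I'$ with at least $L^2/100$ such pairs in $I\times I'$. Call $k\in I$ \emph{good} if $G_{kl}\ge a/4$ for at least $L/200$ indices $l\in I'$. There are at least $L/200$ good indices.

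\emph{Step 3: the null distribution is spread out.} We use the decoupling argument of \cite{CTV}. For $\varepsilon>0$, let $P=\PP(|\mathcal T(Y,z)-q|\le\varepsilon aL)$. Let $\tilde Y$ be an independent copy of $Y$, and put $X=Y-\tilde Y$. Form four vectors by choosing $Y$ or $\tilde Y$ on $I$, and $Y$ or $\tilde Y$ on $I'$. By two applications of Cauchy--Schwarz, all four satisfy the event defining $P$ with probability at least $P^4$. The alternating sum of the four values of $\mathcal T$ is $2\sum_{k\in I}b_kX_k$, where $b_k=\sum_{l\in I'}G_{kl}X_l$. So
\[
P^4\le\PP\Bigl(\Bigl|\sum_{k\in I}b_kX_k\Bigr|\le2\varepsilon aL\Bigr).
\]
The Littlewood--Offord inequality of Erd\H{o}s \cite{Erdos} states that if $j$ coefficients of a linear combination of independent uniform signs have modulus at least $b$, then it falls in a given closed interval of length $2x$ with probability at most $(x/b+1)/\sqrt j$. It applies to linear combinations of the $X_k$, which are sums of independent signs.

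Put $\delta=\sqrt\varepsilon+L^{-1/2}$. For good $k$, the inequality gives $\PP(|b_k|\le a\sqrt{\varepsilon L})\le C\delta$. By Markov's inequality, outside an event of probability $2C\delta$, at least $L/400$ of the $b_k$ have modulus above $a\sqrt{\varepsilon L}$. Condition on $(X_l)_{l\in I'}$ and apply the Littlewood--Offord inequality again. This gives $P^4\le C'\delta$.

Now take $\varepsilon=(r/L)^{4/9}$, so that $\delta\le2\sqrt\varepsilon$. By \eqref{eq:pert} and Markov's inequality, the first probability in \eqref{eq:kol} exceeds the second by at most
\[
P+C\sqrt{r/L}\,/\varepsilon\le C'(r/L)^{1/18}.
\]
This proves \eqref{eq:kol}.

\emph{Step 4: the permutation threshold.} Let $\iota\in\{0,1\}$ have the parity of $mL$, and put $S^*=S_0+\iota$. This variable is independent of $(Y,Y')$. By unimodality, the total variation distance between $S_0$ and $S_0+2$ is the largest atom of $S_0$, which is at most $N^{-1/2}$. Hence the distance between $(Y,S_0+\sum_kY_k)$ and $(Y,S^*)$ is at most
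\[
N^{-1/2}\,\E\Bigl|\sum_kY_k-\iota\Bigr|\le C\sqrt{L/N}.
\]
The same holds for $Y'$. Chebyshev's inequality also gives $\PP(|mS^*/n|>L^{-1/2})\le CL/N$.

We may thus replace $S$ by $S^*$ under both the null and the mixture, condition on $S^*$, and apply \eqref{eq:kol} with $z=mS^*/n$ and $q=q(S^*)$. The null rejection probability is at most $\alpha$, and (a) follows.

\emph{Part (b).} The assumptions force $L\to\infty$. With $z=mS/n$,
\[
2\,\Disco=\frac1m\sum_{k=1}^L(Y_k-z)^2+\frac1N\Bigl(\sum_{k=1}^L(Y_k-z)\Bigr)^2 .
\]
A random permutation fills the small groups with $mL$ draws without replacement from the $n$ pooled signs. For an urn with two colors, such draws are within total variation $4mL/n\to0$ of draws with replacement \cite{DF}. With replacement, the first term has mean at most $L$ and variance at most $CL$, and the second has mean at most $mL/N$. So there is a constant $C'=C'(m,\alpha)$ such that, eventually and for every value of $S$, the test rejects whenever $2\,\Disco\ge L+C'\sqrt L$.

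Uniformly over $\mathcal P_r$, we have $z=o_P(1)$, $|\sum_kY_k|\le mr+O_P(\sqrt L)$, and $\sum_kY_k^2/m=L+(m-1)r+O_P(\sqrt L)$. Therefore
\[
2\,\Disco\ge\frac1m\sum_kY_k^2-\frac{2|z|}{m}\Bigl|\sum_kY_k\Bigr|=L+(m-1)r+o_P(r).
\]
Since $r/\sqrt L\to\infty$, this exceeds $L+C'\sqrt L$ with probability tending to one.
\end{proof}

\end{document}
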